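# Sharp Bounds on the Effective Number of Observations in Bernstein's Inequalities and Applications to Learning Theory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zou, Tang, Li and Xu proved Bernstein inequalities for β-mixing sequences and uniformly ergodic Markov chains with mixing rate $\gamma\rho^k$. There $\gamma$ enters only through a linear prefactor, and the sample size $m$ is replaced by an effective number of about $0.354\sqrt{m\ln(1/\rho)}$. We show how far this number can be raised. If the prefactor is kept and the effective number may not depend on $\gamma$, then for fixed $\rho$ and large $m$ the constant $0.354$ can be replaced by $2.65$ but not by $2.67$. This holds for stationary β-mixing sequences and for stationary Markov chains alike. If instead the $k$-step kernels of a Markov chain have Dobrushin coefficient at most $\delta\in(0,1)$, we prove the classical Bernstein inequality with $m$ replaced by $m(1-\sqrt\delta)/[k(1+\sqrt\delta)]$. Finite chains show that this multiple of $m$ is the largest possible for every $k$ and $\delta$. For stationary chains of this class we also obtain the best leading constant in the variance-based excess risk bound for empirical risk minimization (ERM) over large finite classes.

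**Keywords:** Bernstein's inequality, effective number of observations, β-mixing, Markov chains, lower bound, empirical risk minimization.

**AMS Subject Classification:** 60E15, 60J05, 68T05.

## §1. Introduction

Bernstein's inequality controls the average of bounded independent random variables through their variance and range (see Bennett, 1962; Hoeffding, 1963). For dependent data, learning theory often keeps the form of this inequality and replaces the sample size by a smaller effective number of observations (see Hang et al., 2016). For example, Modha and Masry (1996) did so for strongly mixing sequences. Zou et al. (2014) treated stationary β-mixing sequences and uniformly ergodic Markov chains with mixing rate $\gamma\rho^k$. For a function $\xi$ with mean $\mu$, variance $\sigma^2$ and $|\xi-\mu|\le B$, they proved

$$
\mathsf P\Big\{\Big|\frac1m\sum_{i=1}^m\xi(z_i)-\mu\Big|\ge\varepsilon\Big\}\le 2(1+\gamma e^{-2})\exp\Big\{\frac{-n\varepsilon^2}{2(\sigma^2+\varepsilon B/3)}\Big\} \tag{1.1}
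$$

with $n=\lfloor m/\lceil\sqrt{8m/\lambda}\,\rceil\rfloor\sim\sqrt{\lambda m/8}$. Here and below, $\lambda=\ln(1/\rho)$.

Other results suggest that the square root is a defect of the proof. Merlevède et al. (2009) lost only logarithmic factors under geometric strong mixing. For Markov chains, Samson (2000), Chung et al. (2012) and Paulin (2015) obtained exponents linear in $m$. Jiang et al. (2018) found the optimal coefficient of $\sigma^2$ under an $L^2$ spectral gap, with a comparatively large coefficient of $\varepsilon B$. Zhu (2026) obtained Bernstein's form, up to numerical constants, under an iterated Poincaré inequality. However, when these bounds are expressed through $\gamma$ and $\rho$, their exponents deteriorate as $\gamma$ grows, while the exponent in (1.1) does not involve $\gamma$. There are therefore two questions.

First, how large can $n$ be if it depends only on $m$ and $\rho$? We show that the square root cannot be removed, even for finite Markov chains. For fixed $\rho$ and large $m$, the largest such $n$ lies between $2.65\sqrt{\lambda m}$ and $2.67\sqrt{\lambda m}$ in both stationary settings. So the exponents of Zou et al. can be improved by a factor of about $7.5$ and no further. If stationarity is relaxed to identical distribution, we find the exact asymptotic constant.

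Second, how large can $n$ be for a Markov chain if it may depend on the time the chain needs to mix? Suppose that the $k$-step kernels have Dobrushin coefficient at most $\delta\in(0,1)$; every uniformly ergodic chain has this property for some $k$ and $\delta$. We show that the best multiple of $m$ is exactly

$$
n=\frac mk\cdot\frac{1-\sqrt\delta}{1+\sqrt\delta}.
$$

The closest earlier result is that of Jiang et al. (2018). For stationary chains it leads to the same coefficient of $\sigma^2$, but in the form (1.1) it gives only $n=m(1-\sqrt\delta)/(15k)$. We also show that our inequality is false under the corresponding spectral assumption alone.

Section 2 fixes the notation. Section 3 proves the inequalities and constructs the matching examples. Section 4 applies both to the ERM algorithm.

## §2. Preliminaries

We write $\|\nu_1-\nu_2\|_{\rm TV}=\sup_A|\nu_1(A)-\nu_2(A)|$ and $\bar\xi_m=m^{-1}\sum_{i=1}^m\xi(z_i)$. Throughout, $\gamma\ge0$, $0<\rho<1$, and $L=\ln\max\{1,\gamma\}$.

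### 2.1 β-Mixing Sequences

**Definition 2.1** The coefficient $\beta(k)$ of a sequence $\{z_i\}$ is the supremum over $j$ of the total variation distance between the joint law of $(z_i)_{i\le j}$ and $(z_i)_{i\ge j+k}$ and the product of their two laws.

**Assumption 2.1** $\beta(k)\le\gamma\rho^k$ for all $k\ge1$.

If $U$ and $V$ are nonnegative bounded functions of $(z_i)_{i\le j}$ and $(z_i)_{i\ge j+k}$ respectively, the definition gives

$$
\mathsf E(UV)\le\mathsf EU\,\mathsf EV+\beta(k)\|U\|_\infty\|V\|_\infty. \tag{2.1}
$$

### 2.2 Uniformly Ergodic Markov Chains

**Definition 2.2** A Markov chain with kernel $P$ and invariant law $\pi$ is uniformly ergodic with constants $(\gamma,\rho)$ if $\|P^j(z,\cdot)-\pi\|_{\rm TV}\le\gamma\rho^j$ for all $z$ and all $j\ge1$.

Such a chain, started from $\pi$, satisfies Assumption 2.1 (see Zou et al., 2014, Lemma 3.3). The Dobrushin coefficient of a kernel $Q$ is $\Delta(Q)=\sup_{z,z'}\|Q(z,\cdot)-Q(z',\cdot)\|_{\rm TV}$. It is submultiplicative, and

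$$
\sup_z\|P^j(z,\cdot)-\pi\|_{\rm TV}\le\Delta(P^j)\le2\sup_z\|P^j(z,\cdot)-\pi\|_{\rm TV}. \tag{2.2}
$$

Hence a chain with an invariant law is uniformly ergodic exactly when the next assumption holds for some $k$ and $\delta$. The assumption also makes sense for inhomogeneous chains.

**Assumption 2.2** For an integer $k\ge1$ and a number $\delta\in(0,1)$, every transition kernel from $z_i$ to $z_{i+k}$ has Dobrushin coefficient at most $\delta$.

Under this assumption we write

$$
r=\sqrt\delta,\qquad \tau=\tau(k,\delta)=k\,\frac{1+r}{1-r}.
$$

### 2.3 Effective Numbers of Observations

**Definition 2.3** Let $n_\beta(m,\rho)$ be the supremum of the numbers $n$ for which (1.1) holds for all $\gamma$, all stationary sequences satisfying Assumption 2.1, all $\xi$ and $B>0$ with $|\xi-\mu|\le B$, and all $\varepsilon>0$. Define $n_{\rm mc}(m,\rho)$ in the same way with stationary chains satisfying Definition 2.2. Define $n_{\rm id}(m,\rho)$ with identically distributed, possibly nonstationary, sequences satisfying Assumption 2.1.

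Clearly $n_{\rm id}\le n_\beta\le n_{\rm mc}$. For $s>0$ and $0<\varepsilon<1$, put

$$
I(s,\varepsilon)=\frac{(s+\varepsilon)\ln(1+\varepsilon/s)+(1-\varepsilon)\ln(1-\varepsilon)}{1+s},\qquad J(s,\varepsilon)=\frac{\varepsilon^2}{2(s+\varepsilon/3)}.
$$

These are the exponents of Hoeffding and Bernstein for $B=1$ and variance $s$. We use the formula for $J$ also when $s=0$ or $\varepsilon=1$. Finally, let

$$
\kappa=\inf_{s>0,\ 0<\varepsilon<1}\frac{2\sqrt{I(s,\varepsilon)}}{J(s,\varepsilon)}. \tag{2.3}
$$

## §3. Two Bernstein's Inequalities and Their Sharpness

### 3.1 Effective Numbers That Do Not Depend on γ

We need three lemmas. The first is classical.

**Lemma 3.1** (Bennett, 1962; Hoeffding, 1963) If $\mathsf EX=0$, $X\le1$ and $\mathsf EX^2\le s$, then for $t\ge0$,

$$
\ln\mathsf Ee^{tX}\le\psi_s(t):=\ln\frac{se^t+e^{-st}}{1+s}.
$$

For $s>0$ and $0<\varepsilon<1$, the maximum of $t\varepsilon-\psi_s(t)$ equals $I(s,\varepsilon)$. It is attained at $t(s,\varepsilon)=\frac1{1+s}\ln\frac{1+\varepsilon/s}{1-\varepsilon}$.

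**Lemma 3.2** We have $I\ge J$ and $2.65<\kappa<2.66$. The infimum in (2.3) may be restricted to $s\le1$.

**Proof** Differentiating twice in $\varepsilon$ gives

$$
I(s,\varepsilon)=\int_0^\varepsilon\frac{(\varepsilon-u)\,du}{(s+u)(1-u)}.
$$

Dropping the factor $1-u$ and using the Cauchy–Schwarz inequality, we get $I\ge(\varepsilon^2/2)^2/(s\varepsilon^2/2+\varepsilon^3/6)=J$.

Put $x=s/\varepsilon$ and $G(x,\varepsilon)=I(x\varepsilon,\varepsilon)/\varepsilon^2$. Then $2\sqrt I/J=4(x+1/3)\sqrt G$, and

$$
G=\int_0^1\phi_v^{-2}\,(1-v)\,dv,\qquad \phi_v=\sqrt{\varepsilon(1-\varepsilon v)\cdot(x+v)}.
$$

Each $\phi_v$ is the geometric mean of two positive concave functions, so it is concave in $(x,\varepsilon)$. By the reverse Minkowski inequality with exponent $-2$, the function $G^{-1/2}$ is concave too. It therefore lies below each of its tangent planes.

Write $G=W/[\varepsilon^2(1+x\varepsilon)]$, where $W=\varepsilon(1+x)\ln(1+1/x)+(1-\varepsilon)\ln(1-\varepsilon)$. At $(x,\varepsilon)=(1/14,\,0.98)$ we have $W=1.05\ln15-0.02\ln50=2.76521\ldots$, and

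$$
\begin{aligned}
G&=W/1.027628\in(2.690,\ 2.691),\\
\partial_\varepsilon\ln G&=\frac{(15/14)\ln15+\ln50-1}{W}-\frac2{0.98}-\frac1{14.98}\in(-0.01,\ 0),\\
\partial_x\ln G&=\frac{0.98(\ln15-14)}W-\frac{0.98}{1.07}\in(-4.92,\ -4.91).
\end{aligned}
$$

This point gives $\kappa\le(34/21)\sqrt{2.691}<2.66$. Its tangent plane gives, for all $x>0$ and $0<\varepsilon<1$,

$$
1.64\,G^{-1/2}\le1+0.005\cdot0.02-\frac{2.455}{14}+2.46x\le2.475\Big(x+\frac13\Big).
$$

Hence $\kappa\ge4\cdot1.64/2.475>2.65$. Finally, if $s>1$, then $2\sqrt I/J\ge2/\sqrt J>2\sqrt2>2.66$. □

The next lemma combines the Cantor-type blocks of Merlevède et al. (2009) with averaging over a fractional cover, as in Janson (2004). What matters for us is that $L$ appears with coefficient one.

**Lemma 3.3** Let $\{z_i\}$ be identically distributed and satisfy Assumption 2.1. Suppose that $|\xi-\mu|\le1$, $\sigma^2\le s$, $s>0$ and $0<\varepsilon<1$, and let $t=t(s,\varepsilon)$. Then

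$$
\mathsf P\{\bar\xi_m-\mu\ge\varepsilon\}\le\exp\Big\{\frac12-\frac{\lambda m\,I(s,\varepsilon)}{L+\lambda+(t+1)(\log_2m+3)}\Big\}.
$$

**Proof** Let $Y_i=t(\xi(z_i)-\mu)-\psi_s(t)$ for $1\le i\le m$, and let $Y_i=0$ otherwise. Then $Y_i\le t$ and $\mathsf Ee^{Y_i}\le1$. Set $h=\lceil\log_2m\rceil$, $\alpha=2^{-h-2}$, and

$$
g_l=\Big\lceil\frac{L+2^{l+1}t+(h+2)\ln2}{\lambda}\Big\rceil,\qquad 0\le l\le h.
$$

Thus $\beta(g_l)e^{2^{l+1}t}\le\alpha$.

For $j\in\mathbb Z$, let $l(j)$ be the largest $l\le h$ such that $2^l$ divides $j$. Define $a_0=0$ and $a_j-a_{j-1}=g_{l(j)}$. The set $A=\{a_j:j\in\mathbb Z\}$ is periodic, with $2^h$ points in each period. Its mean spacing is

$$
d=\sum_{l<h}2^{-l-1}g_l+2^{-h}g_h\le1+\frac{L+(h+2)(t+\ln2)}\lambda. \tag{3.1}
$$

Fix an integer $y$. For $l\le h$ and $q\in\mathbb Z$, call $\{a_j+y:q2^l\le j<(q+1)2^l\}$ a block of level $l$. Call any union of two consecutive blocks of level $h$ a block of level $h+1$. Every block of level $l+1$ then consists of two blocks of level $l$ at distance $g_l$.

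Let $c_l$ be the supremum of $\mathsf E\exp(\sum_{i\in C}Y_i)$ over blocks $C$ of level $l$. We have $c_0\le1$, and (2.1) gives $c_{l+1}\le c_l^2+\alpha$. By induction $c_l\le(1+\alpha)^{2^l-1}$, so $c_{h+1}\le\sqrt e$. Since $m\le2^h$, the set $(A+y)\cap[1,m]$ lies in one block of level $h+1$. Therefore

$$
\mathsf E\exp\Big(\sum_{i\in A+y}Y_i\Big)\le\sqrt e.
$$

As $y$ runs over one period, each integer belongs to $A+y$ for a fraction $1/d$ of the values of $y$. Jensen's inequality now gives $\mathsf E\exp(d^{-1}\sum_{i=1}^mY_i)\le\sqrt e$. On the event $\{\bar\xi_m-\mu\ge\varepsilon\}$ we have $\sum_iY_i\ge mI(s,\varepsilon)$. Markov's inequality and (3.1) finish the proof. □

We can now answer the first question.

**Theorem 3.1** (i) For every fixed $\rho$,

$$
\lim_{m\to\infty}\frac{n_{\rm id}(m,\rho)}{\sqrt{\lambda m}}=\kappa.
$$

(ii) For all $m$ and $\rho$, even if only finite chains are allowed,

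$$
n_{\rm mc}(m,\rho)\le\frac{16}5\sqrt{\lambda m\ln2}+3.
$$

Since $\frac{16}5\sqrt{\ln2}=2.6641\ldots$, it follows that for fixed $\rho$ and all sufficiently large $m$,

$$
2.65\sqrt{\lambda m}<n_\beta(m,\rho)\le n_{\rm mc}(m,\rho)<2.67\sqrt{\lambda m}.
$$

**Proof** There are three steps.

Step 1: Fix $0<c<\kappa$. We prove (1.1) with $n=c\sqrt{\lambda m}$ for all $m\ge m_0(c,\rho)$. By scaling we may take $B=1$, and then only $\varepsilon\le1$ matters. Choose $\eta\in(0,1)$ so small that

$$
\theta=\frac{(1-\eta)^2}{1+3\eta}\quad\text{satisfies}\quad\omega:=\frac{\theta\kappa}c>1.
$$

Put $s'=\sigma^2+\eta\varepsilon$ and $\varepsilon'=(1-\eta)\varepsilon$. Then $J(s',\varepsilon')\ge\theta J(\sigma^2,\varepsilon)$ and $t(s',\varepsilon')\le2\ln(1/\eta)$. Applying Lemma 3.3 to $\xi$ and $-\xi$, we obtain

$$
\mathsf P\{|\bar\xi_m-\mu|\ge\varepsilon\}\le2e^{1/2-E},\qquad E=\frac{\lambda m\,I(s',\varepsilon')}{L+R}, \tag{3.2}
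$$

where $R=\lambda+(2\ln(1/\eta)+1)(\log_2m+3)$.

Let $u=c\sqrt{\lambda m}\,J(\sigma^2,\varepsilon)$. The right-hand side of (1.1) is $2(1+\gamma e^{-2})e^{-u}$. It is at least $2e^{-u}$, and also at least $2e^{L-2-u}$.

Suppose first that $(\omega-1)u\ge R+5/2$. By (2.3), $\lambda mI(s',\varepsilon')\ge\omega^2u^2/4$. Hence

$$
E\ge\frac{\omega^2u^2}{4(L+R)}\ge\omega u-L-R\ge u-L+\frac52,
$$

and (3.2) implies (1.1).

Suppose next that $(\omega-1)u<R+5/2$. Inequality (1.1) is trivial unless $u>\ln2$ and $u>L-2$. In that case $L+R\le C\ln(m+1)$, where $C$ depends only on $c$ and $\rho$. Using $I\ge J$, we get

$$
E\ge\frac{\theta\sqrt{\lambda m}}{c(L+R)}\,u\ge2u\ge u+\frac12
$$

for $m\ge m_0(c,\rho)$. Again (1.1) follows. Thus $\liminf n_{\rm id}/\sqrt{\lambda m}\ge\kappa$.

Step 2: Fix $0<s\le1$ and $0<\varepsilon<1$, and write $I=I(s,\varepsilon)$. Let $X_j$ be independent, equal to $1$ with probability $s/(1+s)$ and to $-s$ otherwise. Put $K=\lceil\sqrt{mI/\lambda}\,\rceil$, $z_i=X_{\lceil i/K\rceil}$ and $\xi(z)=z$. Then $\mu=0$, $\sigma^2=s$, and we may take $B=1$. Since $\beta(j)=0$ for $j\ge K$, Assumption 2.1 holds with $\gamma=\rho^{1-K}$.

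Let $l=\lfloor m/K\rfloor$. If $X_1+\dots+X_l\ge l\varepsilon$ and $X_{l+1}=1$, then $\bar\xi_m\ge\varepsilon$. By Cramér's theorem this event has probability $\exp\{-(1+o(1))lI\}$. So (1.1) forces

$$
nJ(s,\varepsilon)\le\lambda(K-1)+(1+o(1))lI+O(1)=(2+o(1))\sqrt{\lambda mI}.
$$

Taking the infimum over $s$ and $\varepsilon$ and using Lemma 3.2 proves (i).

Step 3: For (ii) we use the winning streak chain (see Levin et al., 2009) with a biased coin. Let $K=\lceil\sqrt{m\ln16/\lambda}\,\rceil$ and $q=16^{-1/K}$. On $\{0,1,\dots,K\}$, move from $j$ to $\min\{j+1,K\}$ with probability $q$, and to $0$ otherwise. The state after $K$ steps is determined by the $K$ coin tosses. Hence $P^j(z,\cdot)=\pi$ for $j\ge K$, and Definition 2.2 holds with $\gamma=\rho^{1-K}\ge1$.

Let $\xi$ be the indicator of the state $K$. Then $\mu=q^K=1/16$ and $\sigma^2=15/256$. With $B=\varepsilon=15/16$, the exponent in (1.1) is $-5n/4$. For the stationary chain,

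$$
\mathsf P\{\bar\xi_m-\mu\ge\varepsilon\}=\frac{q^{m-1}}{16}\ge16^{-1-m/K}.
$$

Therefore (1.1) implies

$$
\frac{5n}4\le\lambda(K-1)+\frac mK\ln16+\ln[32(1+e^{-2})]\le4\sqrt{\lambda m\ln2}+3.6.
$$

This proves (ii). □

**Remark 1** The order $\sqrt m$ is forced by any prefactor that is polynomial in $\gamma$. For the prefactor $C(1+\gamma)^a$ with $a>0$, Step 3 with $K=\lceil\sqrt{m\ln16/(a\lambda)}\,\rceil$ gives $n\le\frac{16}5\sqrt{a\lambda m\ln2}+O(1)$. In these examples $\gamma$ grows with $m$, so they do not conflict with the results for fixed $\gamma$ cited in Section 1. For the two stationary classes we have not found the exact constant; our two asymptotic bounds differ by less than $0.6\%$.

### 3.2 The Exact Effective Number under a Dobrushin Condition

We again need three lemmas. For a positive random variable $w$ bounded away from $0$ and $\infty$, put

$$
F(w)=\ln\mathsf Ew-\mathsf E\ln w\ge0.
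$$

This is a reversed relative entropy, and it does not change when $w$ is multiplied by a positive constant. The first lemma is a case of the contraction theorem of Cohen et al. (1993). We include a proof for general state spaces.

**Lemma 3.4** Suppose that the conditional law of $z'$ given $z$ is a kernel $Q$ with $\Delta(Q)\le\delta$. If $h=h(z)$ is bounded away from $0$ and $\infty$, then $F(\mathsf E[h\,|\,z'])\le\delta F(h)$.

**Proof** Let $y=y(z)$ be bounded with $\mathsf Ey\le0$. Let $A$ be the set of values of $z'$ where $\mathsf E[y\,|\,z']>0$, and let $a=\inf_xQ(x,A)$. Since $0\le Q(z,A)-a\le\delta$,

$$
\mathsf E\big(\mathsf E[y\,|\,z']\big)_+=\mathsf E[y\,(Q(z,A)-a)]+a\,\mathsf Ey\le\delta\,\mathsf Ey_+.
$$

We may assume $\mathsf Eh=1$. Then

$$
F(h)=\mathsf E(h-1-\ln h)=\int_0^1\mathsf E(c-h)_+\frac{dc}{c^2}+\int_1^\infty\mathsf E(h-c)_+\frac{dc}{c^2},
$$

and the same formula holds for $\mathsf E[h\,|\,z']$. Apply the preceding bound to $y=c-h$ when $c<1$, and to $y=h-c$ when $c>1$. □

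**Lemma 3.5** Let $0<r<1$ and $0<t<\ln(1/r)$. Let $\mathsf EX=0$ and $|X|\le1$. For any $w$ bounded away from $0$ and $\infty$, however it depends on $X$,

$$
\ln\frac{\mathsf E(we^{tX})}{\mathsf Ew}\le\mathsf EX^2\int_0^t\frac{e^x-1}{1-re^x}\,dx+\frac{1-r}rF(w). \tag{3.3}
$$

**Proof** Assume $\mathsf Ew=1$. Write $s=\mathsf EX^2$ and $g(x)=e^x-1-x$. Denote the left-hand side of (3.3) by $\Lambda$, and the first term on its right by $\theta\ge0$. Summing geometric series and integrating gives

$$
\theta=s\,\frac{1-r}r\sum_{j\ge1}\frac{r^jg(jt)}j.
$$

Thus the numbers $c_j=\theta-sg(jt)/j$ satisfy $\sum_jr^jc_j=0$. They are nonincreasing because $g$ is convex and $g(0)=0$.

Consider the positive random variable

$$
U=\frac{1-re^{tX-\theta}}{1-r}.
$$

Since $\mathsf Ee^{jtX}\le1+sg(jt)$ and $e^{j\theta}\ge1+j\theta$,

$$
\mathsf E\ln U=\sum_{j\ge1}\frac{r^j}je^{-j\theta}\big(e^{j\theta}-\mathsf Ee^{jtX}\big)\ge\sum_{j\ge1}r^je^{-j\theta}c_j\ge0.
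$$

The last step is Chebyshev's sum inequality, with weights $r^j$, for the nonincreasing sequences $e^{-j\theta}$ and $c_j$. All the series converge absolutely because $re^t<1$.

It follows that $\mathsf E(wU)\ge1+\mathsf E\ln(wU)\ge1-F(w)$. On the other hand,

$$
\mathsf E(wU)=1-\frac r{1-r}\big(e^{\Lambda-\theta}-1\big)\le1-\frac r{1-r}(\Lambda-\theta).
$$

Comparing the two bounds gives (3.3). □

The third lemma supplies the examples. The chain makes rare excursions, along which the observable grows at a rate that makes every stage contribute equally to the variance.

**Lemma 3.6** Let $k\ge1$, $0<\delta<1$ and $\tau'<\tau(k,\delta)$. There are positive numbers $\sigma$, $B$ and $v>\tau'\sigma^2$ such that, for every $N\ge1$, some stationary finite chain satisfying Assumption 2.2 carries functions $\zeta_1,\dots,\zeta_N$ with the following properties. Each has mean $0$, variance $\sigma^2$ and absolute value at most $B$. Moreover, the vector $m^{-1/2}\sum_{i=1}^m(\zeta_1(z_i),\dots,\zeta_N(z_i))$ converges in law to $N$ independent centered normal variables of variance $v$.

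**Proof** Take $0<q<\sqrt\delta$ and an integer $H\ge1$. Choose $p\in(0,1)$ with $(1-q^2)(1-p)^k\ge1-\delta$. The states are $0$ and the pairs $(j,w)$ with $1\le j\le kH$ and $w\in\{-1,1\}^N$. The transitions are as follows.

- From $0$, stay with probability $1-p$. Otherwise move to $(1,w)$ with $w$ uniform.
- From $(j,w)$ with $j$ not divisible by $k$, move to $(j+1,w)$.
- From $(j,w)$ with $j<kH$ divisible by $k$, move to $(j+1,w)$ with probability $q^2$, and to $0$ otherwise.
- From $(kH,w)$, move to $0$.

The chain is irreducible and aperiodic. From any pair it reaches $0$ within $k$ steps with probability at least $1-q^2$. Hence $P^k(z,\{0\})\ge(1-q^2)(1-p)^k\ge1-\delta$ for every state $z$, and so $\Delta(P^k)\le\delta$.

Call $a=\lceil j/k\rceil-1$ the stage of $(j,w)$. Put $\zeta_l(j,w)=w_lq^{-a}$ and $\zeta_l(0)=0$. These functions are centered by symmetry and bounded by $B=q^{1-H}$. An excursion reaches stage $a$ with probability $q^{2a}$, and then spends exactly $k$ steps there. The cycle formula for $\pi$ gives

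$$
\sigma^2=\pi(0)\,p\sum_{a=0}^{H-1}kq^{2a}q^{-2a}=\pi(0)\,p\,kH.
$$

By the regenerative central limit theorem (see Meyn and Tweedie, 1993, Section 17.2) and the Cramér–Wold device, the normalized vector is asymptotically normal. Its covariance matrix is $\pi(0)$ times that of the sums over one return cycle to $0$. The independent signs make this matrix diagonal, with entries

$$
v=\pi(0)\,p\,k^2\sum_{a,b=0}^{H-1}q^{2\max\{a,b\}-a-b}.
$$

Neither $\pi(0)$, $\sigma$ nor $v$ depends on $N$. Finally,

$$
\frac v{\sigma^2}=\frac kH\sum_{a,b=0}^{H-1}q^{|a-b|}\longrightarrow k\,\frac{1+q}{1-q}\qquad(H\to\infty).
$$

Take $q$ close to $\sqrt\delta$ and then $H$ large. □

The next two theorems answer the second question.

**Theorem 3.2** Let $z_1,\dots,z_m$ be a Markov chain satisfying Assumption 2.2, not necessarily homogeneous or stationary. Let $X_i=\xi_i(z_i)-\mathsf E\xi_i(z_i)$. Suppose that $|X_i|\le B$ and $\sigma^2=m^{-1}\sum_i\mathsf EX_i^2>0$. Then for every $\varepsilon>0$,

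$$
\begin{aligned}
\mathsf P\Big\{\frac1m\sum_{i=1}^mX_i\ge\varepsilon\Big\}
&\le\exp\Big\{-\frac{m\sigma^2}{kB^2}\int_0^{\varepsilon B/\sigma^2}\ln\frac{1+r+u}{1+r+ru}\,du\Big\}\\
&\le\exp\Big\{-\frac m\tau\cdot\frac{\varepsilon^2}{2(\sigma^2+\varepsilon B/3)}\Big\}.
\end{aligned}\tag{3.4}
$$

In particular, for a stationary chain, (1.1) holds with $n=m/\tau$ and with prefactor $2$.

**Proof** By scaling, let $B=1$. For $0\le x<\ln(1/r)$ put

$$
\varphi(x)=(1+r)\frac{e^x-1}{1-re^x}.
$$

Step 1: Let $k=1$ and $0<t<\ln(1/r)$. We show that

$$
\Lambda:=\ln\mathsf E\exp\Big(t\sum_{i=1}^mX_i\Big)\le\Big(\sum_{i=1}^m\mathsf EX_i^2\Big)\int_0^t\varphi(x)\,dx. \tag{3.5}
$$

Define $h_i=\mathsf E[e^{t(X_1+\dots+X_i)}\,|\,z_i]$, $w_1=1$, and $w_i=\mathsf E[h_{i-1}\,|\,z_i]$ for $i\ge2$. The Markov property gives $h_i=w_ie^{tX_i}$. Let $\Lambda_i=\ln(\mathsf Eh_i/\mathsf Ew_i)$. Since $\mathsf Ew_i=\mathsf Eh_{i-1}$, we have $\sum_i\Lambda_i=\Lambda$. Since $\mathsf EX_i=0$, we also have

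$$
F(h_i)=\Lambda_i+F(w_i).
$$

Put $S=\sum_iF(w_i)$. By Lemma 3.4 and $F(w_1)=0$,

$$
S\le r^2\sum_iF(h_i)=r^2(\Lambda+S),\qquad\text{so}\qquad S\le\frac{r^2}{1-r^2}\Lambda.
$$

Now apply Lemma 3.5 to each pair $(X_i,w_i)$ and sum. This gives

$$
\Lambda\le\frac{\sum_i\mathsf EX_i^2}{1+r}\int_0^t\varphi+\frac{1-r}rS\le\frac{\sum_i\mathsf EX_i^2}{1+r}\int_0^t\varphi+\frac r{1+r}\Lambda,
$$

which is (3.5).

Step 2: For general $k$, split the indices into their residue classes $C_1,\dots,C_k$ modulo $k$, as in Hoeffding (1963) and Zou et al. (2014). Step 1 applies to the chain on each class. By Hölder's inequality,

$$
\mathsf E\exp\Big(\frac tk\sum_{i=1}^mX_i\Big)\le\prod_{j=1}^k\Big[\mathsf E\exp\Big(t\sum_{i\in C_j}X_i\Big)\Big]^{1/k}\le\exp\Big(\frac{m\sigma^2}k\int_0^t\varphi\Big).
$$

Step 3: The function $\varphi$ increases from $0$ to $\infty$, with inverse $\varphi^{-1}(u)=\ln\frac{1+r+u}{1+r+ru}$. Put $y=\varepsilon/\sigma^2$ and $t=\varphi^{-1}(y)$. Then $ty-\int_0^t\varphi=\int_0^y\varphi^{-1}$, and Markov's inequality gives the first bound in (3.4).

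For $a\ge b>0$ we have $\ln(a/b)\ge2(a-b)/(a+b)$. Therefore

$$
\varphi^{-1}(u)\ge\frac{1-r}{1+r}\cdot\frac u{1+u/2}.
$$

By the Cauchy–Schwarz inequality,

$$
\int_0^y\frac{u\,du}{1+u/2}\ge\frac{(y^2/2)^2}{y^2/2+y^3/6}=\frac{y^2}{2(1+y/3)}.
$$

This proves the second bound. Applying it also to $-X_i$ gives the two-sided statement. □

**Theorem 3.3** Let $k\ge1$ and $0<\delta<1$, and suppose that $\limsup_mn(m)/m>1/\tau(k,\delta)$. Then there are a stationary finite chain satisfying Assumption 2.2 and a function $\xi$ with $|\xi-\mu|\le B$ such that

$$
\sup_{m\ge1,\ \varepsilon>0}\ \mathsf P\{|\bar\xi_m-\mu|\ge\varepsilon\}\exp\Big\{\frac{n(m)\,\varepsilon^2}{2(\sigma^2+\varepsilon B/3)}\Big\}=\infty.
$$

Thus the factor $1/\tau$ in Theorem 3.2 cannot be increased, even with a constant prefactor that depends on the chain and on $\xi$.

**Proof** Choose $a$ with $1/\tau<a<\limsup_mn(m)/m$. Take $\xi=\zeta_1$ from Lemma 3.6 with $\tau'=1/a$, so that $a/\sigma^2>1/v$. Put $\varepsilon=x/\sqrt m$, and let $m\to\infty$ along a sequence on which $n(m)\ge am$. The supremum is then at least

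$$
2\big[1-\Phi(x/\sqrt v)\big]\exp\{ax^2/(2\sigma^2)\},
$$

where $\Phi$ is the standard normal distribution function. This tends to infinity with $x$. □

**Remark 2** The first bound in (3.4) reduces to Bennett's inequality when $k=1$ and $r\to0$. The factor $(1+r)/(1-r)$ was known as an upper bound on the ratio of asymptotic variance to variance under a one-step Doeblin condition (see Łatuszyński et al., 2009).

Let $\Pi$ be the projection onto constants in $L^2(\pi)$. The contraction theorem of Cohen et al. (1993) gives $\|P^k-\Pi\|\le r$. For a stationary chain, Theorem 1.1 of Jiang et al. (2018), combined with Step 2, then yields the denominator $2[\tau\sigma^2+5k\varepsilon B/(1-r)]$. Theorem 3.2 divides the second term by $15/(1+r)$. Their example for the optimality of the first term is the kernel $r\,\mathrm{Id}+(1-r)\Pi$. Its Dobrushin coefficient is $r$ rather than $r^2$, so it does not give Theorem 3.3.

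**Remark 3** For $k=1$, Assumption 2.2 cannot be weakened to $\|P-\Pi\|\le r$ in Theorem 3.2. Take $P=r\,\mathrm{Id}+(1-r)\Pi$ on $\{0,1\}$ with $\pi(1)=p<1/2$, and let $\xi(z)=z$ and $B=1-p$. For $i\le j\le l$ we have $\mathsf EX_iX_j=r^{j-i}\sigma^2$ and $\mathsf EX_iX_jX_l=r^{l-i}(1-2p)\sigma^2$. The second and third cumulants of the sum, per observation, therefore tend to

$$
c_2=\tau\sigma^2,\qquad c_3=\frac{1+4r+r^2}{(1-r)^2}(1-2p)\sigma^2.
$$

The large deviation rate (see Dembo and Zeitouni, 1998, Section 3.1) is $\varepsilon^2/(2c_2)-c_3\varepsilon^3/(6c_2^3)+O(\varepsilon^4)$. The rate in the second line of (3.4) has the same expansion with $\tau^2B\sigma^2$ in place of $c_3$. For small $p$ we have $c_3>\tau^2B\sigma^2$. So this chain violates (3.4) for small $\varepsilon$ and large $m$.

We now return to the constants of Definition 2.2. Let $\tau^*(\gamma,\rho)$ be the infimum of the numbers $T>0$ such that (1.1) holds with $n=m/T$ for all $m$, $\xi$, $B$ and $\varepsilon$, and all stationary chains with constants $(\gamma,\rho)$.

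**Corollary 3.1** Let $\gamma\ge1$ and $k=1+\lfloor L/\lambda\rfloor$. Then

$$
k\coth\frac{\lambda k}4\le\tau^*(\gamma,\rho)\le\frac{L+3}{L+1}\Big\lceil\frac{L+\ln2+2\ln(L+2)}\lambda\Big\rceil.
$$

In particular, for fixed $\rho$ and $\gamma\to\infty$,

$$
\tau^*(\gamma,\rho)=\frac{\ln\gamma}{\ln(1/\rho)}+O(\ln\ln\gamma).
$$

**Proof** If $\Delta(P^k)\le\rho^k$, then $\Delta(P^j)\le\rho^{k\lfloor j/k\rfloor}\le\rho^{j-k+1}\le\gamma\rho^j$. By (2.2), the chains of Theorem 3.3 with $\delta=\rho^k$ have constants $(\gamma,\rho)$. This gives the lower bound, since $\tau(k,\rho^k)=k\coth(\lambda k/4)$.

Let $k'$ be the ceiling in the upper bound. By (2.2), every chain with constants $(\gamma,\rho)$ has $\Delta(P^{k'})\le2\gamma\rho^{k'}\le(L+2)^{-2}$. Now apply Theorem 3.2. □

**Remark 4** Corollary 3.1 identifies the leading term of $\tau^*(\gamma,\rho)$ for large $\gamma$. Its exact value for a given $\gamma$ is not determined here.

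## §4. Applications to Learning Theory

Let $\boldsymbol z=\{z_1,\dots,z_m\}$ be a sample from a stationary Markov chain, and let $\ell(f,z)$ be a loss function with values in $[0,M]$. The expected and empirical risks of $f$ are

$$
\mathcal E(f)=\mathsf E\ell(f,z_1),\qquad\mathcal E_m(f)=\frac1m\sum_{i=1}^m\ell(f,z_i).
$$

We consider a finite hypothesis space $\mathcal H=\{f_0,f_1,\dots,f_N\}$, in which $f_0$ minimizes $\mathcal E$. The ERM algorithm returns any minimizer $f_{\boldsymbol z}$ of $\mathcal E_m$. We assume that

$$
\mathsf{Var}[\ell(f_j,z_1)-\ell(f_0,z_1)]\le\sigma^2,\qquad1\le j\le N. \tag{4.1}
$$

The following theorem shows that $\tau$ is also the exact cost of dependence in the leading term of the excess risk bound.

**Theorem 4.1** Let $k\ge1$, $0<\delta<1$ and $0<\eta<1$.

(i) Under Assumption 2.2 and (4.1), with probability at least $1-\eta$,

$$
\mathcal E(f_{\boldsymbol z})-\mathcal E(f_0)\le\sqrt{\frac{2\tau\sigma^2\ln(N/\eta)}m}+\frac{4M\tau\ln(N/\eta)}{3m}.
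$$

(ii) For every $0<c<1$ there are $\sigma>0$ and $N_0$ with the following property. For each $N\ge N_0$ there is a stationary finite chain satisfying Assumption 2.2, and for each sufficiently large $m$ there is a loss function satisfying (4.1), such that with probability at least $1-\eta$,

$$
\mathcal E(f_{\boldsymbol z})-\mathcal E(f_0)\ge c\sqrt{\frac{2\tau\sigma^2\ln N}m}.
$$

**Proof** (i) Let $\xi_j=\ell(f_0,\cdot)-\ell(f_j,\cdot)$, so that $|\xi_j-\mathsf E\xi_j|\le2M$. If $f_{\boldsymbol z}=f_j$, the sample mean of $\xi_j$ is nonnegative. The excess risk $-\mathsf E\xi_j$ is then at most the deviation of this sample mean from $\mathsf E\xi_j$.

Put $x=\tau\ln(N/\eta)/m$ and $\varepsilon=\sqrt{2\sigma^2x}+4Mx/3$. Then $\varepsilon^2\ge2x(\sigma^2+2M\varepsilon/3)$. By Theorem 3.2, each of the $N$ deviations reaches $\varepsilon$ with probability at most $\eta/N$. A union bound proves (i).

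(ii) Apply Lemma 3.6 with $\tau'=c^2\tau$, and rescale so that $|\zeta_j|\le M/4$. Put $e_m=c\sqrt{2\tau\sigma^2\ln N/m}$, and take $m$ so large that $e_m\le M/4$. Define

$$
\ell(f_0,z)=\frac M2,\qquad\ell(f_j,z)=\frac M2+e_m-\zeta_j(z),\quad1\le j\le N.
$$

These losses lie in $[0,M]$ and satisfy (4.1). Every $f_j$ with $j\ge1$ has excess risk $e_m$. If the sample mean of some $\zeta_j$ exceeds $e_m$, then $f_{\boldsymbol z}\ne f_0$. As $m\to\infty$, the probability of this event tends to

$$
1-\Phi\big(c'\sqrt{2\ln N}\big)^N,\qquad c'=c\sqrt{\tau\sigma^2/v}<1.
$$

This limit tends to $1$ as $N\to\infty$, which proves (ii). □

**Remark 5** The uniform and relative deviation bounds in Theorems 4.1 and 4.2 of Zou et al. (2014) also have prefactors linear in $\gamma$ and effective numbers free of $\gamma$. Their square roots cannot be removed either. Take the chain in Step 3 of Theorem 3.1 and a single hypothesis with loss $1-\xi$. Its expected risk is $15/16$, while its empirical risk is zero with probability at least $16^{-1-m/K}$. Use $\varepsilon=15/16$ in the first of those theorems, and $\varepsilon=1/16$, $\alpha=1/2$ in the second. The computation of Step 3 then bounds either effective number by an absolute constant times $\sqrt{\lambda m}+1$.
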